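\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{A sharp oscillation inequality for the dynamical system\\ associated with a nonexpansive operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c{t} and Csetnek proved that the trajectories of $\dot x=\lambda(t)(Tx-x)$ converge weakly when $T$ is a nonexpansive operator on a Hilbert space and has a fixed point. We strengthen this theorem to a dimension-free inequality, with no further assumption on $T$. Over any $n$ suitably separated time intervals, the oscillations of a coordinate of the trajectory add up to at most $D\sqrt{2n+1}+3d_0$, where $d_0$ is the initial distance to the fixed point set and $D\leq 2d_0$ is the diameter of the trajectory. The leading term is optimal, including its constant, and so is the doubly logarithmic time scale on which the intervals are separated. We deduce a rate of metastability for the weak convergence which uses about $2D^2/\eps^2$ iterations. The method also applies to the Krasnosel'ski\u{\i}--Mann algorithm and gives a fluctuation bound of optimal order in Baillon's nonlinear ergodic theorem.

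\section{Introduction and preliminaries}\label{sec1}

Let $T$ be a nonexpansive operator on a real Hilbert space $\Hi$ with $\fix T\neq\emptyset$. Bo\c{t} and Csetnek \cite{BC} investigated the dynamical system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x(t)=\lambda(t)\big(T(x(t))-x(t)\big)\\
x(0)=x_0,
\end{array}\right.
\end{equation}
which gives a common form to the gradient-projection dynamics of Bolte \cite{Bolte} and the forward-backward dynamics of Abbas and Attouch \cite{AA}. Their main result, \cite[Theorem 6]{BC}, states that $\dot x$ is square integrable, that the residual $T(x(t))-x(t)$ and the velocity tend to zero, and that $x(t)$ converges weakly to a fixed point. By \cite[Section 4]{BC}, it suffices that $\lambda$ be nonnegative, bounded, measurable and not integrable.

The decay of the residual is well understood quantitatively. For $\lambda\equiv1$ it is $o(t^{-1/2})$ in Hilbert spaces, by \cite{BC} and a rescaling of time, and $O(t^{-1/2})$ in all Banach spaces \cite{BCP}. Less is known about the convergence of the trajectory itself, which is obtained in \cite{BC} from the Opial Lemma. The operators $T=(1-\mu)\id$ with small $\mu>0$ show that it has no uniform rate. Csetnek, Eberhard and Tam \cite{CET} obtained rates for boundedly regular operators. Freund and Pischke \cite{FP} gave rates under general regularity assumptions and, under a compactness assumption, rates of \emph{metastability}. Such a rate bounds, for given $\eps>0$ and a given function $g$, a time $a$ for which the trajectory varies by less than $\eps$ on $[a,g(a)]$. In the compactness approach, which goes back to \cite{KLN}, the bound is an iterate of a function built from $g$. The number of iterations is a covering number, so it grows exponentially with the dimension. For weak convergence in infinite dimensions, the closest result we know is Kohlenbach's rate of metastability for Baillon's ergodic theorem \cite{Koh}, which is extracted by bar recursion from a weak compactness argument.

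In this paper we show that the hypotheses of \cite{BC} alone imply a sharp quantitative statement. Take $\lambda\equiv1$ for simplicity, let $d_0=\dist(x_0,\fix T)$ and let $D\leq2d_0$ be the diameter of the trajectory. We prove that for every unit vector $v$ and all intervals $[a_k,b_k]$ with $a_{k+1}\geq b_k+b_k^2$,
\begin{equation}\label{intro}
\sum_{k=1}^n\ \max_{s,t\in[a_k,b_k]}\langle x(t)-x(s),v\rangle\ \leq\ D\sqrt{2n+1}+3d_0 .
\end{equation}
The intervals may be arbitrarily long, hence \eqref{intro} implies weak convergence. It also describes the whole trajectory. After deleting at most $2D^2/\eps^2+6d_0/\eps+1/2$ intervals of the form $(b,b+b^2)$, the function $\langle x(\cdot),v\rangle$ varies by at most $\eps$ on each remaining piece of the half-line. For convergence in norm in finite dimensions, the corresponding number is linear in the dimension.

The idea of expressing convergence through oscillation inequalities comes from linear ergodic theory, see \cite{Bou,JOR,AR}. Our proof starts from the classical fact that an orbit is almost Fej\'er monotone with respect to approximate fixed points, which is also central in \cite{KLN,FP}. We apply it to the later points of the trajectory and deduce that the increments of the trajectory are almost orthogonal on average. To our knowledge this step, Lemma \ref{key}, and the resulting inequalities are new.

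Section \ref{sec2} collects known properties of \eqref{sys}. Section \ref{sec3} contains the main theorem, its consequences and its discrete counterpart. In Section \ref{sec4} we prove optimality, and in Section \ref{sec5} we treat ergodic means, for which no separation of the times is needed.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $\Hi$, $P_C$ for the projection onto a nonempty closed convex set $C$, and $\alpha_+=\max\{\alpha,0\}$.

\section{The dynamical system: global solutions and basic estimates}\label{sec2}

Throughout, $T:\Hi\to\Hi$ is nonexpansive, $\fix T\neq\emptyset$, and $\lambda:[0,+\infty)\to[0,+\infty)$ is bounded and Lebesgue measurable with
$$\Lambda(t):=\int_0^t\lambda(s)\,ds\longrightarrow+\infty\quad\text{as }t\to+\infty .$$
Each of the two alternative hypotheses on $\lambda$ in \cite[Theorem 6]{BC} implies this condition. By \cite[Section 2]{BC}, there is exactly one locally absolutely continuous function $x:[0,+\infty)\to\Hi$ with $x(0)=x_0$ which satisfies the equation in \eqref{sys} almost everywhere. We set
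$$B=\id-T,\qquad r(t)=\|B(x(t))\|,\qquad d_0=\dist(x_0,\fix T),\qquad D=\sup_{s,t\geq0}\|x(t)-x(s)\| .$$
The nonexpansiveness of $T$ is equivalent to
\begin{equation}\label{coco}
\langle By-Bz,y-z\rangle\geq\tfrac12\|By-Bz\|^2\quad\forall y,z\in\Hi,
\end{equation}
so in particular $B$ is monotone. As observed in \cite[Section 4]{BC}, following a suggestion of Attouch, one has $x=w\circ\Lambda$, where $w$ is the $C^1$ solution of
\begin{equation}\label{aut}
\dot w(\tau)=-B(w(\tau)),\qquad w(0)=x_0 .
\end{equation}

The next lemma is essentially contained in \cite{BC}.

\begin{lemma}\label{basic}
The function $r$ is nonincreasing, and for $z\in\fix T$ and $0\leq s\leq t$,
\begin{equation}\label{energy}
\int_s^t\lambda(u)r(u)^2\,du\leq\|x(s)-z\|^2-\|x(t)-z\|^2 .
\end{equation}
Consequently $D\leq2d_0$ and $\int_0^{+\infty}\lambda(u)r(u)^2\,du\leq d_0^2$.
\end{lemma}

\begin{proof}
Since $B$ is monotone, $\tau\mapsto\|w(\tau+h)-w(\tau)\|$ is nonincreasing for every $h>0$. Dividing by $h$ and letting $h\downarrow0$, we see that $\|B(w(\cdot))\|$ is nonincreasing, and hence so is $r$. By \eqref{coco}, $\frac{d}{dt}\|x-z\|^2=-2\lambda\langle Bx,x-z\rangle\leq-\lambda r^2$ almost everywhere, which gives \eqref{energy}. For the last two assertions take $z=P_{\fix T}\,x_0$.
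\end{proof}

\begin{definition}
A finite or infinite sequence of compact intervals $I_k=[a_k,b_k]\subseteq[0,+\infty)$ is \emph{separated} if consecutive members satisfy
$$b_k\leq a_{k+1}\qquad\text{and}\qquad\Lambda(a_{k+1})\geq\Lambda(b_k)+\Lambda(b_k)^2 .$$
The \emph{oscillation} of the trajectory on an interval $I$ in the direction $v\in\Hi$ is
$$\osc_v(I)=\sup_{s,t\in I}\langle x(t)-x(s),v\rangle .$$
\end{definition}

Separation depends only on $\lambda$, and it is inherited by subsequences. The gap it requires has bounded length on the scale $\ln\ln(e+\Lambda(t))$.

\section{Convergence and oscillation of the trajectories}\label{sec3}

We begin with an inequality for finite sequences in a Hilbert space. The numbers $c_k$ in its statement will be zero until Section \ref{sec5}.

\begin{lemma}\label{key}
Let $n\geq1$, $y_0,\dots,y_n\in\Hi$ and $c_0,\dots,c_n\geq0$. Set
$$\psi_{k,l}=\|y_k-y_l\|^2+c_k,\qquad E_l=\sum_{k=1}^l(\psi_{k,l}-\psi_{k-1,l})_+ ,$$
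and let $\Delta\geq0$ be such that $\psi_{0,l}\leq\Delta^2$ for $1\leq l\leq n$. Then, for every $v\in\Hi$,
$$\Big(\sum_{k=1}^n|\langle y_k-y_{k-1},v\rangle|\Big)^2\leq\Big((2n-1)\Delta^2+4\sum_{l=1}^nE_l\Big)\|v\|^2 .$$
\end{lemma}

\begin{proof}
Put $h_k=y_k-y_{k-1}$ and $m_{k,l}=\psi_{k-1,l}-\psi_{k,l}$. The number $m_{k,l}-2\langle h_k,y_l\rangle$ does not depend on $l$, hence
\begin{equation}\label{polar}
2\langle h_k,h_l\rangle=m_{k,l}-m_{k,l-1}.
\end{equation}
We use $|m|=m+2(-m)_+$ and telescope. Since $\psi_{l-1,l}\geq\|h_l\|^2$ and $\psi_{l-1,l-1}\geq0$, we obtain
\begin{align*}
\sum_{k=1}^{l-1}|m_{k,l}|&\leq\psi_{0,l}-\psi_{l-1,l}+2E_l\leq\Delta^2-\|h_l\|^2+2E_l&&(1\leq l\leq n),\\
\sum_{k=1}^{l-1}|m_{k,l-1}|&\leq\psi_{0,l-1}-\psi_{l-1,l-1}+2E_{l-1}\leq\Delta^2+2E_{l-1}&&(2\leq l\leq n).
\end{align*}
Together with \eqref{polar}, this yields for all signs $\sigma_k\in\{-1,1\}$
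\begin{align*}
\Big\|\sum_{k=1}^n\sigma_kh_k\Big\|^2&\leq\sum_{l=1}^n\Big(\|h_l\|^2+\sum_{k=1}^{l-1}|m_{k,l}|\Big)+\sum_{l=2}^n\sum_{k=1}^{l-1}|m_{k,l-1}|\\
&\leq(2n-1)\Delta^2+4\sum_{l=1}^nE_l .
\end{align*}
Choose the signs so that $\sigma_k\langle h_k,v\rangle\geq0$ and apply the Cauchy--Schwarz inequality.
\end{proof}

The quantity $E_l$ measures by how much $y_0,\dots,y_l$ fail to approach $y_l$ monotonically. Along a trajectory it is controlled by the residual at $y_l$.

\begin{lemma}\label{sample}
For all $0\leq t_0\leq t_1\leq\dots\leq t_n$ and $v\in\Hi$,
$$\Big(\sum_{k=1}^n|\langle x(t_k)-x(t_{k-1}),v\rangle|\Big)^2\leq\Big((2n-1)D^2+8D\sum_{l=1}^n\Lambda(t_{l-1})\,r(t_l)\Big)\|v\|^2 .$$
\end{lemma}

\begin{proof}
We apply Lemma \ref{key} with $y_k=x(t_k)$, $c_k=0$ and $\Delta=D$. By the monotonicity of $B$, for almost every $s$,
\begin{equation}\label{almostfejer}
\frac{d}{ds}\|x(s)-y_l\|^2\leq-2\lambda(s)\langle By_l,x(s)-y_l\rangle\leq2D\lambda(s)\,r(t_l).
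\end{equation}
Thus the terms of $E_l$ with $k\leq l-1$ add up to at most $2D\Lambda(t_{l-1})r(t_l)$. The term with $k=l$ vanishes, because $\psi_{l,l}=0$.
\end{proof}

We can now prove the main theorem. Statements (i)--(iv) are those of \cite{BC}. The new statements are (v) and (vi), and (iv) will be deduced from (v).

\begin{theorem}\label{main}
Let $T:\Hi\to\Hi$ be nonexpansive with $\fix T\neq\emptyset$, and let $\lambda:[0,+\infty)\to[0,+\infty)$ be bounded and measurable with $\int_0^{+\infty}\lambda(t)\,dt=+\infty$. For every $x_0\in\Hi$ the solution $x$ of \eqref{sys} has the following properties:
\begin{itemize}
\item[(i)] $x$ is bounded and $\dot x\in L^2([0,+\infty),\Hi)$;
\item[(ii)] $T(x(t))-x(t)\to0$ as $t\to+\infty$;
\item[(iii)] $\dot x(t)$, given by the right-hand side of \eqref{sys}, tends to $0$ as $t\to+\infty$;
\item[(iv)] $x(t)$ has a weak limit as $t\to+\infty$, and this limit is a fixed point of $T$;
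\item[(v)] for every $v\in\Hi$ and all separated intervals $I_1,\dots,I_n$,
\begin{equation}\label{osc}
\sum_{k=1}^n\osc_v(I_k)\leq\big(D\sqrt{2n+1}+3d_0\big)\|v\| ;
\end{equation}
\item[(vi)] if $0=s_0<s_1<\dots$ and $\Lambda(s_{k+1})\geq\Lambda(s_k)+\Lambda(s_k)^2$ for all $k$, then for every $v\in\Hi$ and $p>2$,
$$\sum_{k=0}^{\infty}\osc_v([s_k,s_{k+1}])^p\leq2\,(7d_0\|v\|)^p\sum_{n=1}^\infty n^{-p/2}.$$
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{basic} we have $D\leq2d_0$, $\int_0^{+\infty}\lambda r^2\leq d_0^2$ and $\Lambda(t)r(t)^2\leq d_0^2$. As $\|\dot x\|=\lambda r$ and $\lambda$ is bounded, (i)--(iii) follow. In the rest of the proof we may assume $\|v\|=1$. We write $\varphi(t)=\langle x(t),v\rangle$.

(v) Let $I_k=[a_k,b_k]$. We add the degenerate intervals $I_0=\{0\}$ and $I_{n+1}=\{a_{n+1}\}$, where $a_{n+1}$ is so large that $I_0,\dots,I_{n+1}$ are separated. Put $\omega_k=\osc_v(I_k)$, so that $\omega_0=\omega_{n+1}=0$.

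Consider any choice of points $t_k\in I_k$, $0\leq k\leq n+1$. Separation gives $\Lambda(t_l)-\Lambda(t_{l-1})\geq\Lambda(t_{l-1})^2$. Since $r$ is nonincreasing, it follows that
\begin{equation}\label{gap}
\big(\Lambda(t_{l-1})\,r(t_l)\big)^2\leq\int_{t_{l-1}}^{t_l}\lambda(u)r(u)^2\,du\qquad(1\leq l\leq n+1).
\end{equation}
The integrals add up to at most $d_0^2$, and the left-hand side vanishes for $l=1$. By the Cauchy--Schwarz inequality, $\sum_{l=1}^{n+1}\Lambda(t_{l-1})r(t_l)\leq d_0\sqrt n$. Lemma \ref{sample}, applied with $n+1$ increments, now yields
\begin{equation}\label{selection}
\sum_{k=1}^{n+1}|\varphi(t_k)-\varphi(t_{k-1})|\leq\big((2n+1)D^2+8Dd_0\sqrt n\big)^{1/2}\leq D\sqrt{2n+1}+3d_0 ,
\end{equation}
where the last step uses $8\leq6\sqrt2$.

We make two such choices. Let $t_k$ be a maximizer of $\varphi$ on $I_k$ for even $k$ and a minimizer for odd $k$. Let $t_k'$ be a minimizer for even $k$ and a maximizer for odd $k$. Then $\varphi(t_k)-\varphi(t_k')=(-1)^k\omega_k$, and therefore
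$$\omega_{k-1}+\omega_k\leq|\varphi(t_k)-\varphi(t_{k-1})|+|\varphi(t_k')-\varphi(t_{k-1}')|\qquad(1\leq k\leq n+1).$$
The left-hand sides add up to $2\sum_{k=1}^n\omega_k$. Applying \eqref{selection} to both choices, we get \eqref{osc}.

(vi) The intervals $[s_k,s_{k+1}]$ with even $k$ are separated, and so are those with odd $k$. Take finitely many intervals from one of these two families, and apply (v) to the $n$ of them with the largest oscillations. It follows that the $n$-th largest oscillation is at most $(2\sqrt{3n}+3)d_0/n\leq7d_0/\sqrt n$. Summing the $p$-th powers gives (vi).

(iv) If $\varphi$ had no limit at $+\infty$, there would be $\eps>0$ and an infinite separated sequence of intervals with oscillation at least $\eps$ on each. This contradicts \eqref{osc} for large $n$. Since $v$ is arbitrary and $x$ is bounded, $x(t)$ converges weakly to some $\bar x$. By \eqref{coco} and (ii),
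$$\tfrac12\|B\bar x\|^2=\lim_{t\to+\infty}\tfrac12\|B(x(t))-B\bar x\|^2\leq\lim_{t\to+\infty}\langle B(x(t))-B\bar x,x(t)-\bar x\rangle=0,$$
so $\bar x\in\fix T$.
\end{proof}

To state the consequences, let $\vartheta(t)$ be the smallest $s\geq t$ with $\Lambda(s)=\Lambda(t)+\Lambda(t)^2$. For $\lambda\equiv1$ this is $\vartheta(t)=t+t^2$. For $\eps>0$ we set
$$N(\eps)=\Big\lfloor\frac{2D^2}{\eps^2}+\frac{6d_0}{\eps}+\frac12\Big\rfloor .$$
As $D\leq2d_0$, this number is bounded in terms of $d_0/\eps$ alone.

\begin{corollary}\label{count}
In the setting of Theorem \ref{main}, let $\eps>0$ and $\|v\|\leq1$.
\begin{itemize}
\item[(a)] A separated sequence of intervals with $\osc_v(I_k)\geq\eps$ for all $k$ has at most $N(\eps)$ members.
\item[(b)] One can delete from $[0,+\infty)$ at most $N(\eps)$ intervals of the form $(b,\vartheta(b))$ so that $\osc_v(I)\leq\eps$ for every connected component $I$ of the remainder, including the unbounded one.
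\item[(c)] For every $g:[0,+\infty)\to[0,+\infty)$ with $g(t)\geq t$ there is $k\in\{0,\dots,N(\eps)\}$ such that the $k$-th iterate $a=(\vartheta\circ g)^k(0)$ satisfies $\osc_v([a,g(a)])<\eps$.
\item[(d)] Let $K\neq0$ be a Hilbert--Schmidt operator on $\Hi$. Then (a)--(c) remain true with $\diam K(x(I))$ in place of $\osc_v(I)$ and $N\big(\sqrt{2/\pi}\,\eps/\|K\|_{HS}\big)$ in place of $N(\eps)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) For $n$ such intervals, \eqref{osc} gives
$$n\eps\leq D\sqrt{2n+1}+3d_0\leq\frac\eps4(2n+1)+\frac{D^2}{\eps}+3d_0,$$
that is, $n\leq N(\eps)$.

(b) Let $a_1=0$. If $\osc_v([a_k,+\infty))\leq\eps$, stop. Otherwise let $b_k$ be the first time with $\osc_v([a_k,b_k])=\eps$, and put $a_{k+1}=\vartheta(b_k)$. By (a), at most $N(\eps)$ times $b_k$ are produced.

(c) The $N(\eps)+1$ intervals in question are separated, so (a) applies.

(d) Let $I_1,\dots,I_n$ be separated and choose $h_k\in x(I_k)-x(I_k)$ with $\|Kh_k\|=\diam K(x(I_k))$. Let $G$ be a standard Gaussian vector in the span of $Kh_1,\dots,Kh_n$. Then $\mathbb{E}|\langle h_k,K^*G\rangle|=\sqrt{2/\pi}\,\|Kh_k\|$ and $\mathbb{E}\|K^*G\|\leq\|K\|_{HS}$. Taking expectations in \eqref{osc} with $v=K^*G$, we obtain
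$$\sum_{k=1}^n\diam K(x(I_k))\leq\sqrt{\pi/2}\,\|K\|_{HS}\big(D\sqrt{2n+1}+3d_0\big).$$
The proofs of (a)--(c) can now be repeated.
\end{proof}

\begin{remark}\label{dimension}
If $\Hi$ is separable and $K$ is injective, then $\|K(y-z)\|$ metrizes the weak topology on bounded sets, so (d) treats all directions at once. If $\Hi=\R^m$ and $K=\id$, then (d) gives a rate of metastability in norm with $O(md_0^2/\eps^2)$ iterations for $\eps\leq d_0$. A covering number of a ball is instead exponential in $m$.
\end{remark}

\begin{remark}\label{gradient}
Suppose that $B=\nabla f$ for a convex function $f$. Then $f\circ x$ is nonincreasing, so $\langle B(x(s)),x(t)-x(s)\rangle\leq f(x(t))-f(x(s))\leq0$ for $s\leq t$. Hence $s\mapsto\|x(s)-x(t)\|$ is nonincreasing on $[0,t]$. This is the well-known self-contractedness of gradient curves, see \cite{MP,DLS}. All $E_l$ in Lemma \ref{key} then vanish, and for \emph{arbitrary} times $t_0\leq\dots\leq t_n$ we obtain
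\begin{equation}\label{grad}
\sum_{k=1}^n|\langle x(t_k)-x(t_{k-1}),v\rangle|\leq D\sqrt{2n-1}\,\|v\| .
\end{equation}
The same proof applies to every bounded self-contracted curve in a Hilbert space.
\end{remark}

\begin{remark}
Let $A$ be maximally monotone, let $F$ be $\beta$-cocoercive with $\zer(A+F)\neq\emptyset$, and let $0<\gamma\leq2\beta$. The operator $T=(\id+\gamma A)^{-1}\circ(\id-\gamma F)$ is nonexpansive and $\fix T=\zer(A+F)$, see \cite{BaCo}. Thus Theorem \ref{main} and Corollary \ref{count} hold, with the same constants, for the forward-backward system of \cite[Theorem 12]{BC}.
\end{remark}

The constants are also unchanged for the explicit discretization of \eqref{sys}.

\begin{theorem}\label{discrete}
Let $T:\Hi\to\Hi$ be nonexpansive with $\fix T\neq\emptyset$, let $\lambda_j\in[0,1]$ satisfy $\sum_j\lambda_j(1-\lambda_j)=+\infty$, and let $x_{j+1}=x_j+\lambda_j(Tx_j-x_j)$ for $j\geq0$. Denote by $D$ the diameter of $\{x_j:j\geq0\}$. If the integers $0\leq a_1\leq b_1\leq\dots\leq a_n\leq b_n$ satisfy
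$$\sum_{b_k\leq j<a_{k+1}}\lambda_j(1-\lambda_j)\geq\Big(\sum_{j<b_k}\lambda_j\Big)^2\qquad(1\leq k<n),$$
then, for every $v\in\Hi$,
$$\sum_{k=1}^n\ \max_{a_k\leq i,j\leq b_k}\langle x_i-x_j,v\rangle\leq\big(D\sqrt{2n+1}+3d_0\big)\|v\| .$$
\end{theorem}

\begin{proof}
It is classical that $D\leq2d_0$, that $r_j=\|Bx_j\|$ is nonincreasing and that $\sum_j\lambda_j(1-\lambda_j)r_j^2\leq d_0^2$; see the proof of \cite[Theorem 5.14]{BaCo}. Since $\|Tx_j-x_i\|\leq\|x_j-x_i\|+r_i$, we have $\|x_{j+1}-x_i\|\leq\|x_j-x_i\|+\lambda_jr_i$. Hence
$$\|x_{j+1}-x_i\|^2-\|x_j-x_i\|^2\leq2D\lambda_jr_i .$$
This replaces \eqref{almostfejer} and proves Lemma \ref{sample} for integer times, with $\Lambda(t)=\sum_{j<t}\lambda_j$. Add $I_0$ and $I_{n+1}$ as before. The hypothesis on the gaps gives \eqref{gap} with right-hand side $\sum_{t_{l-1}\leq j<t_l}\lambda_j(1-\lambda_j)r_j^2$. The rest of the proof of Theorem \ref{main}(v) is unchanged.
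\end{proof}

\section{Optimality of the estimates}\label{sec4}

In this section $\lambda\equiv1$, which by time rescaling is no restriction. We first show that the gaps between the intervals have to be of power type.

\begin{theorem}\label{clock}
Let $\phi:[0,+\infty)\to[0,+\infty)$ satisfy $\phi(t)\geq t$ and $\ln\phi(t)/\ln t\to1$ as $t\to+\infty$. For every $n$ there are a rotation $T$ of $\R^2$, unit vectors $x_0,v$ and intervals $I_k=[a_k,b_k]$, $1\leq k\leq n$, with $a_{k+1}\geq\phi(b_k)$ and $\osc_v(I_k)>1=d_0$.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb{C}$, and take $Tz=e^{i\theta}z$ with small $\theta>0$ and $x_0=v=1$. Then $\langle x(t),v\rangle=e^{-(1-\cos\theta)t}\cos(t\sin\theta)$. On every subinterval of $[0,\theta^{-2}]$ of length $\ell=2\pi/\sin\theta$ the oscillation is at least $2e^{-1/2}>1$. Put $a_1=0$, $b_k=a_k+\ell$ and $a_{k+1}=\phi(b_k)$. By induction on $k$, $\ln b_k/\ln(1/\theta)\to1$ as $\theta\downarrow0$. Thus $b_n\leq\theta^{-2}$ for small $\theta$.
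\end{proof}

So no bound of order $o(n)$ holds for gaps such as $a_{k+1}\geq Cb_k$. On the other hand, any power $q>1$ is enough for a bound of order $\sqrt n$. Indeed, if $b_1\geq2$, $a_{k+1}\geq b_k^q$ and $q^m\geq3$, then the intervals split into $m$ separated sequences.

For the remaining lower bounds we construct trajectories which follow a prescribed curve. Slow motion along a sphere, driven by terms acting on very different time scales, is the mechanism of Baillon's counterexample to strong convergence \cite{Bai78}. The use of cones, and the first curve in Theorem \ref{sharp}, are inspired by Hundal \cite{Hun}; see also \cite{BT}.

\begin{lemma}\label{realize}
Let $\Gamma:[0,n]\to\Hi$ be a continuous curve of unit vectors which is $C^2$ on each $[k-1,k]$. Suppose that for every $t$ the function $s\mapsto\langle\Gamma(s),\Gamma(t)\rangle$ is nondecreasing on $[0,t]$. Then for every $\eta>0$ there is $R>1$ with the following property. Whenever
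\begin{equation}\label{long}
a_1\geq1,\qquad b_k\geq Ra_k\quad(1\leq k\leq n),\qquad a_{k+1}\geq b_k\quad(1\leq k<n),
\end{equation}
there is a nonexpansive operator $T=\id-\nabla f$, with $f$ convex and $T0=0$, whose trajectory from $x_0=\Gamma(0)$ stays within distance $\eta$ of $\Gamma([0,n])$ and satisfies
$$\|x(t)-\Gamma(k)\|\leq\eta\qquad\text{for }b_k\leq t\leq a_{k+1},\quad0\leq k\leq n.$$
Here $b_0=0$ and $a_{n+1}=+\infty$.
\end{lemma}

\begin{proof}
Let $L$ bound $\|\Gamma'\|$ and $\|\Gamma''\|$ on all pieces. An integer $M\geq1$ and a number $\rho\geq4$ will be fixed at the end. Put $R=\rho^M$, $J=nM$ and $y_j=\Gamma(j/M)$ for $0\leq j\leq J$.

For $1\leq j\leq J$ let $C_j$ be the closed convex cone generated by $y_j,\dots,y_J$, let $q_j=P_{C_j}y_{j-1}$, and let $u_j$ be the left derivative of $\Gamma$ at $j/M$. We have $\langle u_j,y_j\rangle=0$ and, by hypothesis, $\langle u_j,z\rangle\geq0$ for all $z\in C_j$. Therefore $P_{C_j}(y_j-u_j/M)=y_j$, and Taylor's formula gives
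\begin{equation}\label{taylor}
\|q_j-y_j\|\leq\|y_{j-1}-y_j+u_j/M\|\leq\frac{L}{2M^2}.
\end{equation}

For $j=(k-1)M+i$ with $1\leq k\leq n$ and $1\leq i\leq M$ set $\alpha_j=\rho^{i-1}a_k$ and $\mu_j=1/(\sqrt\rho\,\alpha_j)$. Let also $\alpha_{J+1}=+\infty$. By \eqref{long}, $\alpha_{j+1}\geq\rho\alpha_j$, so $\sum_{i\geq j}\mu_i\leq2\mu_j\leq1$. We define
$$f=\frac12\sum_{j=1}^J\mu_j\dist(\cdot,C_j)^2,\qquad B=\nabla f=\sum_{j=1}^J\mu_j(\id-P_{C_j}).$$
Then $T=\id-B$ is a convex combination of the identity and of projections. It is therefore nonexpansive, and $T0=0$. Since $\|x(t)\|\leq1$ and $\|z-P_{C_j}z\|\leq\|z\|$ for all $z$, we have
\begin{equation}\label{start}
\|x(t)-y_0\|\leq2\mu_1\alpha_1=2/\sqrt\rho\qquad(0\leq t\leq\alpha_1).
\end{equation}

For $\alpha_j\leq t\leq\alpha_{j+1}$ we compare $x$ with
$$\xi_j(t)=q_j+e^{-\mu_j(t-\alpha_j)}(y_{j-1}-q_j).$$
This point lies on the segment $[y_{j-1},q_j]$. Hence it has norm at most $1$, it belongs to $C_i$ for all $i<j$, and its projection onto $C_j$ is $q_j$. Consequently
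$$\|\dot\xi_j(t)+B(\xi_j(t))\|\leq\sum_{i>j}\mu_i\leq\frac{2}{\sqrt\rho\,\alpha_{j+1}},$$
where the bound is $0$ for $j=J$. By the monotonicity of $B$,
\begin{equation}\label{track}
\|x(t)-\xi_j(t)\|\leq\|x(\alpha_j)-y_{j-1}\|+2/\sqrt\rho\qquad(\alpha_j\leq t\leq\alpha_{j+1}).
\end{equation}
For $t\geq\rho\alpha_j$ we have $\|\xi_j(t)-q_j\|\leq e^{-(\rho-1)/\sqrt\rho}\leq2/\sqrt\rho$. From \eqref{taylor}--\eqref{track} we obtain by induction on $j$
$$\|x(t)-y_j\|\leq\frac{4j+2}{\sqrt\rho}+\frac{jL}{2M^2}\qquad(\rho\alpha_j\leq t\leq\alpha_{j+1}).$$
For $j=kM$ this range of times contains $[b_k,a_{k+1}]$, and $y_j=\Gamma(k)$. Moreover, $\|\xi_j(t)-y_{j-1}\|\leq\|q_j-y_{j-1}\|\leq\|y_j-y_{j-1}\|\leq L/M$. In view of \eqref{start} and \eqref{track}, all distances in the statement are thus at most
$$\frac{4J+4}{\sqrt\rho}+\frac{(n+2)L}{2M}.$$
This is at most $\eta$ if we choose first $M$ and then $\rho$ large enough. Neither choice depends on the intervals.
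\end{proof}

\begin{theorem}\label{sharp}
Let $n\geq1$ and $0<c<1$. There is $R>1$ such that, for all intervals satisfying \eqref{long}, each of the following holds for suitable unit vectors $x_0,v$ in a Euclidean space and a suitable nonexpansive operator $T=\id-\nabla f$ with $f$ convex and $T0=0$:
\begin{itemize}
\item[(a)] $d_0\leq1\leq D$ and $\sum_{k=1}^n|\langle x(b_k)-x(a_k),v\rangle|\geq cD\sqrt{2n-1}$;
\item[(b)] $d_0\leq1\leq D$ and $|\langle x(b_k)-x(a_k),v\rangle|\geq cD\sqrt{2/(n+1)}$ for $1\leq k\leq n$;
\item[(c)] $d_0\leq1$ and $|\langle x(b_k)-x(a_k),v\rangle|\geq1/(8\sqrt k)$ for $1\leq k\leq n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $e_0,e_1,\dots$ be orthonormal. In all cases $d_0\leq1$, because $T0=0$ and $\|x_0\|=1$.

(a), (b) In $\R^{n+1}$ consider the curve
$$\Gamma(k+\sigma)=\cos(\pi\sigma/2)\,e_k+\sin(\pi\sigma/2)\,e_{k+1}\qquad(0\leq k<n,\ 0\leq\sigma\leq1).$$
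Let $s=k+\sigma<t$ with $0<\sigma<1$. Then $\frac2\pi\langle\Gamma'(s),\Gamma(t)\rangle$ equals $\sin(\pi(t-s)/2)$ if $t\leq k+1$, and $\cos(\pi\sigma/2)\langle e_{k+1},\Gamma(t)\rangle$ otherwise. Both are nonnegative, so Lemma \ref{realize} applies. The curve has diameter $\sqrt2$. Thus $|D-\sqrt2|\leq2\eta$, and $x(b_k)-x(a_k)$ is within $2\eta$ of $e_k-e_{k-1}$.

For (a), let $v$ be the normalization of $\sum_{k=1}^n(-1)^k(e_k-e_{k-1})$. This vector has norm $\sqrt{2(2n-1)}$, so $\sum_k|\langle e_k-e_{k-1},v\rangle|\geq\sqrt{2(2n-1)}$. For (b), let $v=(n+1)^{-1/2}\sum_{k=0}^n(-1)^ke_k$, so that $|\langle e_k-e_{k-1},v\rangle|=2/\sqrt{n+1}$. Both claims follow for small $\eta$.

(c) Let $\kappa=1/(2\pi)$ and $u(s)=\kappa\cos(\pi s)$. On $[3,n+3]$ define
$$p(k+\sigma)=u(k+\sigma)\,e_0+e_1+\dots+e_k+\sigma e_{k+1}\qquad(3\leq k\leq n+2,\ 0\leq\sigma\leq1),$$
and put $\Gamma(s-3)=p(s)/\|p(s)\|$. Let $s=k+\sigma<t$ with $0<\sigma<1$, and set $z=p(t)-p(s)$. Differentiating $p/\|p\|$, we see that the hypothesis of Lemma \ref{realize} follows from
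\begin{equation}\label{curve}
\|p(s)\|^2\langle p'(s),z\rangle\geq\langle p'(s),p(s)\rangle\,\langle p(s),z\rangle .
\end{equation}
With $\delta=\min\{t,k+1\}-s$ and $h=u(t)-u(s)$ we have
$$\langle p'(s),z\rangle=\delta+u'(s)h,\qquad\langle p(s),z\rangle=\sigma\delta+u(s)h,$$
$$\langle p'(s),p(s)\rangle=\sigma-\frac{\sin(2\pi\sigma)}{8\pi}\in[0,1].$$
If $t\leq k+1$, then $u'(s)h\geq0$, because $u$ is monotone on $[k,k+1]$, and $u(s)h\leq\pi\kappa^2\delta$. If $t>k+1$, then $u'(k+1)=0$ and $|u(k+1)|=\kappa$ give
$$|u'(s)h|\leq\pi^2\kappa\delta\cdot2\kappa=\delta/2,\qquad u(s)h\leq|u(s)|\big(\kappa-|u(s)|\big)\leq\pi\kappa^2\delta .$$
In both cases $\langle p'(s),z\rangle\geq\delta/2$ and $\langle p(s),z\rangle\leq3\delta/2$. As $\|p(s)\|^2\geq3$, inequality \eqref{curve} holds.

Finally, $\langle\Gamma(k),e_0\rangle=(-1)^{k+3}\kappa/\sqrt{k+3+\kappa^2}$. Hence for $1\leq k\leq n$
$$|\langle\Gamma(k)-\Gamma(k-1),e_0\rangle|\geq\frac{2\kappa}{\sqrt{k+4}}\geq\frac1{\pi\sqrt{5k}}>\frac1{8\sqrt k}.$$
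It remains to take $v=e_0$ and $\eta$ small.
\end{proof}

\begin{remark}
Condition \eqref{long} allows gaps of any size. By (a), the leading term $D\sqrt{2n}$ of \eqref{osc} cannot be lowered, however widely the intervals are separated, and the constant in \eqref{grad} is optimal for every $n$. The same example lies in $\R^{n+1}$ and has $\|x(b_k)-x(a_k)\|\geq1$ for all $k$ when $\eta$ is small. So the linear dependence on the dimension in Remark \ref{dimension} is necessary.

Condition \eqref{long} also allows adjacent intervals. For any sequence $(s_k)$ as in Theorem \ref{main}(vi) we have $s_{k+1}/s_k\to+\infty$, so (c) applies to $n$ consecutive intervals $[s_k,s_{k+1}]$ far enough out. Their squared oscillations add up to at least $(\ln n)/64$. Thus for $p=2$ no bound of the form $Cd_0^2\|v\|^2$ holds in (vi).
\end{remark}

\begin{remark}
Given $0<\eps<D$, let $n$ be the largest integer with $n+1<2D^2/\eps^2$. Apply (b) with $c$ close to $1$ and dilate the example so that its diameter is $D$. We obtain $d_0\leq D$ and $n\geq2D^2/\eps^2-2$ intervals, which may be chosen separated, with oscillation at least $\eps$. So the leading term of $N(\eps)$ is exact.

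This many iterations are also needed for metastability, in the following sense. Let $g$ be nondecreasing with $g(t)\geq R^2(t+1)$. Put $a_0=0$, $b_{k+1}=g(a_k)$ and $a_{k+1}=b_{k+1}/R$ for $0\leq k<n$. Then \eqref{long} holds, and $[a,g(a)]\supseteq[a_{k+1},b_{k+1}]$ whenever $a_k\leq a\leq a_{k+1}$. In the resulting example $\osc_v([a,g(a)])\geq\eps$ for all $a$ up to the $n$-th iterate $(g/R)^n(0)$.
\end{remark}

\begin{remark}
The failure at $p=2$ cannot occur for linear operators, or more generally for odd ones, where strong convergence is classical \cite{BBR}. Let $T$ be odd and $a\leq s\leq t\leq b$. Put $s'=s+b^2$, $t'=t+b^2$ and $E=\|x(a)\|^2-\|x(b+b^2)\|^2$. Since $-x$ is also a trajectory, $\|x(s')+x(t')\|\leq\|x(s)+x(t)\|$. The parallelogram law and \eqref{energy} with $z=0$ give
$$\|x(t)-x(s)\|^2\leq\|x(t')-x(s')\|^2+4E\leq b^2r(s')^2+4E\leq5E .$$
Hence $\sum_k(\diam x(I_k))^2\leq5\|x_0\|^2$ for every separated sequence $(I_k)$.
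\end{remark}

\section{Ergodic means: an inequality without separation}\label{sec5}

By Theorem \ref{clock}, rotations force gaps between the intervals. Averaging removes this obstruction, both for \eqref{sys} and for the iterates of $T$. For the latter, weak convergence of the means is Baillon's theorem \cite{Bai75}.

\begin{theorem}\label{ergodic}
Let $y_0,\dots,y_n$ be given in one of the following two ways:
\begin{itemize}
\item[(a)] $y_k=\frac1{\Lambda(t_k)}\int_0^{t_k}\lambda(s)x(s)\,ds$, where $x$ and $D$ are as in Theorem \ref{main}, $t_0\leq\dots\leq t_n$ and $\Lambda(t_0)>0$;
\item[(b)] $y_k=\frac1{m_k}\sum_{j=0}^{m_k-1}T^jx_0$, where $T$ is a nonexpansive self-map of a subset of $\Hi$, the orbit $(T^jx_0)_{j\geq0}$ has diameter $D<+\infty$, and $1\leq m_0\leq\dots\leq m_n$ are integers.
\end{itemize}
Then, for every $v\in\Hi$,
$$\sum_{k=1}^n|\langle y_k-y_{k-1},v\rangle|\leq2D\sqrt n\,\|v\| .$$
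In particular, if $\|v\|\leq1$ and every term on the left is at least $\eps$, then $n\leq4D^2/\eps^2$.
\end{theorem}

\begin{proof}
It suffices to verify the hypotheses of Lemma \ref{key} with $\Delta=D$ and $E_l\leq D^2/2$.

(a) Let $w$ solve \eqref{aut} and put $\tau_k=\Lambda(t_k)$, so that $y_k=\int_0^1w(u\tau_k)\,du$. With $c_k=\int_0^1\|w(u\tau_k)-y_k\|^2\,du$ we have
$$\psi_{k,l}=\int_0^1\|w(u\tau_k)-y_l\|^2\,du\leq D^2 .$$
For any point $z$ of the trajectory, monotonicity gives $2\langle Bz,w(\tau)-z\rangle\leq-\frac{d}{d\tau}\|w(\tau)-z\|^2$. Averaging over $[0,\tau_l]$, we get $2\langle Bz,y_l-z\rangle\leq D^2/\tau_l$. For $z=w(s)$ this reads
$$\frac{d}{ds}\|w(s)-y_l\|^2\leq\frac{D^2}{\tau_l}.$$
Hence $\psi_{k,l}-\psi_{k-1,l}\leq D^2(\tau_k-\tau_{k-1})/(2\tau_l)$, and so $E_l\leq D^2/2$.

(b) Write $x_j=T^jx_0$. With $c_k=\frac1{m_k}\sum_{j<m_k}\|x_j-y_k\|^2$ we have
$$\psi_{k,l}=\frac1{m_k}\sum_{j<m_k}\|x_j-y_l\|^2\leq D^2 .$$
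From $\|x_{j+1}-x_{i+1}\|\leq\|x_j-x_i\|$ it follows that
$$\|x_{j+1}-y_l\|^2-\|x_j-y_l\|^2=\frac1{m_l}\sum_{i<m_l}\big(\|x_{j+1}-x_i\|^2-\|x_j-x_i\|^2\big)\leq\frac{\|x_{j+1}-x_0\|^2}{m_l}\leq\frac{D^2}{m_l}.$$
Thus $j\mapsto\|x_j-y_l\|^2-jD^2/m_l$ is nonincreasing, and so is the sequence of its arithmetic means. This gives $\psi_{k,l}-\psi_{k-1,l}\leq D^2(m_k-m_{k-1})/(2m_l)$, and again $E_l\leq D^2/2$.
\end{proof}

\begin{remark}
Part (b) bounds the number of weak $\eps$-fluctuations of the Ces\`aro means. It therefore gives a rate of metastability for Baillon's theorem consisting of $\lfloor4D^2/\eps^2\rfloor$ iterations of $g$ itself, in place of the bar recursive construction of \cite{Koh}. For linear contractions, fluctuation bounds of order $\eps^{-2}$ are known in norm \cite{JOR,AR}. No such bound in norm holds for nonlinear operators, since the means need not converge strongly \cite{BT}.

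The order $\sqrt n$ is optimal in both parts. In the example of Theorem \ref{sharp}(a), take $\eta$ small and the ratios $a_{k+1}/b_k$ large. By Lemma \ref{realize}, the means at the times $a_1,\dots,a_n$ and at one sufficiently late time are close to $e_0,\dots,e_n$. For (b), choose these times to be integers and use the time-one map of the same flow.
\end{remark}

\end{document}
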